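# Leave One Task Out: Short Proofs of Universal Rates for Continual Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear model trained to convergence on one task after another, where the tasks are jointly realizable and randomly ordered. Evron et al. (2025) proved that its expected loss and forgetting after $k$ tasks are $O(k^{-1/4})$ in every dimension. We reprove this theorem, with the better rate $O(k^{-1/2})$, from Pythagoras' theorem, the triangle inequality and the symmetry of the ordering. The proof does not pass through stochastic gradient descent (SGD). It also covers orderings without replacement and projections onto convex sets. One more telescoping sum yields their last-iterate SGD theorem over its whole range of step sizes, at the optimal rate $O(1/k)$. That rate is already known for i.i.d. sampling, and our starting point, a leave-one-out identity, is due to Dereziński and Dong (2026b). Our contribution is the short route from that identity to the theorems.

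## 1 Introduction

A continual learner meets its tasks in sequence and trains only on the current one. Doing so may undo what it learned earlier, an effect called *forgetting*. Even in linear regression, an adversarial task ordering can keep forgetting bounded away from zero. A random ordering makes it vanish (Evron et al., 2022).

The main theorem of Evron et al. (2025) says that it vanishes at a *universal* rate, independent of the dimension, the ranks and the number of tasks. Their proof rewrites each task as an SGD step, bounds the regret, and transfers the bound to the last iterate by a recursion over suffix averages. Later papers improved the rate using tuned weights (Attia et al., 2025), an eigenvalue recursion (Dereziński and Dong, 2026a), complex analysis (Dereziński and Dong, 2026b), and comparisons across time scales (Schliserman and Koren, 2026). We ask: *how little is needed to prove a universal rate?*

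It is enough to leave out one task. A random run of $n$ tasks with the $i$-th removed is a random run of $n-1$ tasks. The removal moves the final model by at most the length of step $i$. Hence the expected progress of the *last* step is controlled by the expected length of *any* step. The squared step lengths have a bounded sum, so a typical step is short.

**Summary of Contributions.**

- We prove the universal rate by one chain of inequalities (Lemma 5), with no weights, recursion or operator estimate. It gives the universal with-replacement, without-replacement and convex-set bounds of Evron et al. (2025) together, with a better exponent and smaller constants.
- By tracking one more vector, we obtain an $O(1/k)$ last-iterate bound for realizable least squares, for every step size $\eta<2/\beta$ and every exchangeable sampling rule. It implies their SGD theorem, constants included.

All of these proofs are self-contained.

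## 2 Main Setting: Continual Linear Regression

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $X^+$ for the pseudo-inverse, and $[n]=\{1,\dots,n\}$.

There are $T$ tasks $(X_m,y_m)$, with $X_m\in\mathbb R^{n_m\times d}$ and losses $\mathcal L_m(w)=\frac12\|X_mw-y_m\|^2$. Let $R=\max_m\|X_m\|$.

**Definition 1 (Random Ordering).** The indices $\tau(1),\tau(2),\dots$ are drawn uniformly from $[T]$, either with or without replacement. In the second case all time indices are at most $T$.

> **Scheme 1 (Continual Regression).** Set $w_0=0$. For $t=1,2,\dots$, obtain $w_t$ by running (S)GD on $\mathcal L_{\tau(t)}$ from $w_{t-1}$ until it converges to a minimizer.

**Assumption 2 (Joint Realizability).** Some $w_\star$ satisfies $X_mw_\star=y_m$ for all $m$. We take the one of least norm.

**Definition 3 (Training Loss and Forgetting).**
$$\mathcal L(w)=\frac1T\sum_{m=1}^T\mathcal L_m(w),\qquad F_\tau(k)=\frac1k\sum_{t=1}^k\mathcal L_{\tau(t)}(w_k).$$

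## 3 Reduction: From Continual Regression to Projections

We analyze a more general geometric scheme.

> **Scheme 2 (Sequential Projections).** Let $\mathcal C_1,\dots,\mathcal C_T$ be closed convex sets with a common point $w_\star$, and let $\Pi_m$ be the projection onto $\mathcal C_m$. Starting from any $w_0$, set $w_t=\Pi_{\tau(t)}(w_{t-1})$.

Write $\rho_m(w)=\operatorname{dist}(w,\mathcal C_m)$ and $D=\|w_0-w_\star\|$. The length of step $t$ is
$$g_t=\|w_t-w_{t-1}\|=\rho_{\tau(t)}(w_{t-1}).$$
The geometric counterparts of the loss and the forgetting are
$$\ell(w)=\frac1{2T}\sum_{m=1}^T\rho_m(w)^2,\qquad \phi_\tau(k)=\frac1{2k}\sum_{t=1}^k\rho_{\tau(t)}(w_k)^2 .$$

The following observation goes back to Evron et al. (2022). App. B includes its proof.

**Reduction 1 (Continual Regression ⇒ Projections).** Under Assumption 2, Scheme 1 is Scheme 2 with $\mathcal C_m=\{w:X_mw=y_m\}$ and $D=\|w_\star\|$. Its update is the block Kaczmarz step $\Pi_m(w)=w-X_m^+(X_mw-y_m)$. Moreover, $\mathcal L\le R^2\ell$ and $F_\tau\le R^2\phi_\tau$.

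## 4 Rates for Random-Order Continual Regression

Table 1 places our two arguments among the existing ones.

**Table 1: Proofs of Universal Rates.** Constants and the factor $\|w_\star\|^2R^2$ are omitted. "Both" means with and without replacement.

| Paper | Rate | Ordering | Convex sets | Main tools |
|---|---|---|---|---|
| Evron et al. (2025) | $k^{-1/4}$ | both | yes | SGD regret, recursion over suffix averages |
| Attia et al. (2025) | $k^{-1/2}$ | both | yes | weighted regret, step-dependent Young inequalities |
| Dereziński and Dong (2026a) | $k^{-3/4}$ | i.i.d. | no | eigenvalue recursion, continuous approximation |
| Dereziński and Dong (2026b) | $k^{-1}$ | i.i.d. | no | leave-one-out, operator bound by complex analysis |
| Schliserman and Koren (2026) | $k^{-1}$ | i.i.d. | with log factors | deleted updates, comparison of gradient moments across time |
| **Theorem 4** | $k^{-1/2}$ | both | yes | leave-one-out, triangle inequality |
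| **Theorem 7** | $k^{-1}$ | both | no | leave-one-out, a second telescoping sum |

### 4.1 A Universal Rate from the Triangle Inequality

**Theorem 4 (Universal Forgetting Rate).** Consider Scheme 1 under Assumption 2 and a random ordering, with or without replacement. For $k\ge1$,
$$\mathbb E\,\mathcal L(w_k),\ \ \mathbb E\,F_\tau(k)\ \le\ \frac{3\|w_\star\|^2R^2}{\sqrt k}.$$
With replacement, we also have $\mathbb E\,\mathcal L(w_k)\le\|w_\star\|^2R^2/\sqrt{k+1}$.

In units of $\|w_\star\|^2R^2$, the main theorem of Evron et al. (2025, §4.2) bounds the loss by $2/k^{1/4}$ and the forgetting by $5/(k-1)^{1/4}$, for $k\ge2$ with replacement. Their universal bound without replacement (§4.3) is $7/(k-1)^{1/4}$. Theorem 4 implies all three.

**Analysis Overview.** The theorem combines two lemmas, proved in App. B. The first replaces the whole last-iterate SGD analysis.

**Lemma 5 (The Last Step Is Short).** Under a random ordering, Scheme 2 satisfies $\mathbb E g_n^2\le 2D\,\mathbb E g_i$ for all $1\le i\le n$. Consequently,
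$$\mathbb E g_n^2\le \frac{2D^2}{\sqrt n}.$$

The second expresses loss and forgetting through the last step. It is a geometric version of two auxiliary statements of Evron et al. (2025, App. B).

**Lemma 6 (From the Last Step to Loss and Forgetting).** Under a random ordering, Scheme 2 satisfies $\mathbb E\phi_\tau(k)\le \mathbb E g_k^2+D^2/k$, and
$$\mathbb E\,\ell(w_k)=\begin{cases}\frac12\mathbb E g_{k+1}^2&\text{with replacement,}\\[3pt] \frac kT\,\mathbb E\phi_\tau(k)+\frac{T-k}{T}\cdot\frac12\mathbb E g_{k+1}^2&\text{without replacement.}\end{cases}$$
In the second case the last term is dropped when $k=T$.

### 4.2 The Optimal $O(1/k)$ Rate

Lemma 5 does not use the linearity of the projections. Linearity improves its conclusion to $\mathbb E g_n^2\le2D^2/n$, as a special case of the SGD bound in Section 5.

**Theorem 7 (Optimal Forgetting Rate).** In the setting of Theorem 4,
$$\mathbb E\,\mathcal L(w_k),\ \ \mathbb E\,F_\tau(k)\ \le\ \frac{3\|w_\star\|^2R^2}{k}.$$
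With replacement, we also have $\mathbb E\,\mathcal L(w_k)\le\|w_\star\|^2R^2/(k+1)$.

The proof is in App. C. The rate matches the lower bounds listed by Evron et al. (2025, Table 1).

## 5 Last-Iterate SGD Bounds for Least Squares

We now treat general step sizes. This section and its proofs can be read independently of the previous ones.

**Setup 1.** Let $f(w;i)=\frac12\|A_iw-b_i\|^2$, where $\|A_i^\top A_i\|\le\beta$ for all $i$. Let $\bar f(w)=\mathbb E_{i\sim\mathcal D}f(w;i)$, and assume $\bar f(w_\star)=0$. Given $w_0$ and $0<\eta<2/\beta$, put $D=\|w_0-w_\star\|$ and
$$w_t=w_{t-1}-\eta\nabla f(w_{t-1};i_t),$$
where each $i_t$ has law $\mathcal D$.

A sequence is *exchangeable* if permuting it does not change its law. Both i.i.d. sampling and uniform sampling without replacement are exchangeable.

**Theorem 8 (Last-Iterate Bound for Exchangeable Samples).** In Setup 1, if $(i_1,\dots,i_n)$ is exchangeable, then
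$$\mathbb E f(w_{n-1};i_n)\le\frac{D^2}{2\eta(2-\eta\beta)}\,\min\left\{1,\ \frac{1+\eta\beta}{(2-\eta\beta)\,n}\right\}.$$

For i.i.d. samples the left side equals $\mathbb E\bar f(w_{n-1})$. Weakening the right side gives exactly the SGD theorem of Evron et al. (2025, §5).

**Corollary 9.** In Setup 1 with i.i.d. samples, for all $k\ge1$,
$$\mathbb E\bar f(w_k)\le\frac{eD^2}{2\eta(2-\eta\beta)\,k^{1-\eta\beta(1-\eta\beta/4)}}.$$

**Proof Idea.** Let $z_t=w_t-w_\star$, and let $\delta_j$ be the change in $z_n$ caused by omitting step $j$. We must bound $\sum_j(\|z_n+\delta_j\|^2-\|z_n\|^2)$. Lemma 5 treats each cross term $\langle z_n,\delta_j\rangle$ separately. Here we first add the $\delta_j$. By linearity their sum obeys an SGD recursion of its own, and its squared norm telescopes. App. C gives the full proofs.

## 6 Extensions

### 6.1 Projections Onto Convex Sets

Lemmas 5 and 6 hold for general closed convex sets, so the following needs no further argument.

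**Theorem 10 (Universal Rate for Convex Sets).** Under a random ordering, with or without replacement, Scheme 2 satisfies, for $k\ge1$,
$$\mathbb E\,\ell(w_k),\ \ \mathbb E\,\phi_\tau(k)\ \le\ \frac3{\sqrt k}\ \min_{w\in\bigcap_m\mathcal C_m}\|w_0-w\|^2 .$$

The corresponding factor in Evron et al. (2025, §6.1) is $7/k^{1/4}$.

### 6.2 Continual Linear Classification

Take jointly separable finite datasets $S_1,\dots,S_T$ with labels $y=\pm1$ and $\|x\|\le R$. Let
$$\mathcal C_m=\{w: y\,w^\top x\ge1\text{ for all }(x,y)\in S_m\}.$$
Scheme 2 with these sets and $w_0=0$ is the sequential max-margin scheme, which Evron et al. (2023) derived from weakly regularized continual classification.

For $(x,y)\in S_m$ we have $1-y\,w^\top x\le y\,(\Pi_m(w)-w)^\top x\le R\rho_m(w)$. So the squared hinge loss $\frac12\max_{(x,y)\in S_m}(1-y\,w^\top x)_+^2$ is at most $\frac12R^2\rho_m(w)^2$. By Theorem 10, the expected forgetting in this loss is at most $3\|w_\star\|^2R^2/\sqrt k$, where $w_\star$ is the least-norm point of $\bigcap_m\mathcal C_m$.

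## 7 Discussion

**Why the Proof Is Short.** Regret-based proofs reach the last iterate through a long chain of comparisons. Their losses compound into the exponent of $k$, so every constant must be tuned. Lemma 5 compares the last step with each earlier step directly. A crude estimate then costs only a square root, which still beats $k^{-1/4}$.

**Scope.** Evron et al. (2025) also prove separate bounds that depend on the dimension and the ranks. We do not reprove those with their constants. Theorem 7 is stronger once their parameter-dependent factors exceed an absolute constant.

**Future Work.** For general convex sets and i.i.d. orderings, the longer argument of Schliserman and Koren (2026) reaches $1/k$ up to logarithms. Our proof of Theorem 8 needs linearity to add the perturbations $\delta_j$, and we do not know a nonlinear substitute for that step.

## Appendix A. Related Work

**Leave-One-Out Analysis of Kaczmarz.** The closest work is Dereziński and Dong (2026b), who attribute their proof to ChatGPT, building on an idea of Gemini. They write the one-step decrease of the second moment as an average over omitted factors. The equality in our Eq. (6) is their identity in vector form.

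They then bound the leave-one-out sum in operator norm. They call this bound the main technical difficulty, and its proof uses complex analysis, including Cauchy's estimate. Their theorem concerns i.i.d. positive contractions, which corresponds to $\eta\le1/\beta$.

Lemma 5 shows that the theorem of Evron et al. (2025) needs neither this bound nor linearity. For the optimal rate, Eq. (7) takes the place of the complex analysis and also covers $1/\beta<\eta<2/\beta$. Their identity needs only exchangeability, so their method would also extend to sampling without replacement.

**Deleted Updates and Stability.** Schliserman and Koren (2026) delete blocks of updates and compare gradient second moments at dyadic lags. This gives $O(\log^3k/k)$ for smooth convex losses under interpolation. They adapt the technique to quadratics and obtain $O\big(D^2/(\eta(2-\eta\beta)^3k)\big)$ for all $\eta<2/\beta$. Theorem 8 has one fewer power of $2-\eta\beta$ in the denominator.

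Following a perturbation through nonexpansive updates is the standard method of algorithmic stability (Bousquet and Elisseeff, 2002; Hardt et al., 2016). Evron et al. (2025) themselves delete one projection to bound forgetting by loss, and Lemma 6 follows their idea.

**Regret-Based Analyses.** Evron et al. (2025) build on the suffix averaging of Shamir and Zhang (2013). Attia et al. (2025), who first obtained the rate $k^{-1/2}$, build on the weights of Zamani and Glineur (2023). We use neither device. Our Eq. (7) is the usual potential calculation for online least squares (e.g., Cesa-Bianchi et al., 1996), and a similar completion of the square appears in Schliserman and Koren (2026). We claim no novelty for these individual ingredients.

## Appendix B. Proofs of the Universal Rates (Sections 3, 4.1 and 6.1)

**Proof of Reduction 1.** Let $m=\tau(t)$. Every (stochastic) gradient of $\mathcal L_m$ lies in the row space of $X_m$, so $w_t-w_{t-1}\perp\ker X_m$. By realizability, the minimizer $w_t$ lies in $\mathcal C_m=w_\star+\ker X_m$. These two properties characterize $\Pi_m(w_{t-1})$, and the Kaczmarz step has both of them. Finally,
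$$\|X_mw-y_m\|=\|X_m(w-\Pi_m(w))\|\le R\rho_m(w).\qquad\blacksquare$$

**Three facts.** A projection $\Pi$ onto a closed convex set satisfies
$$\|\Pi u-\Pi v\|^2+\|(u-\Pi u)-(v-\Pi v)\|^2\le\|u-v\|^2 .$$
For affine sets this is Pythagoras' theorem. In general, the two vectors on the left sum to $u-v$. Their inner product is nonnegative by the optimality conditions $\langle u-\Pi u,\Pi u-\Pi v\rangle\ge0$ and $\langle v-\Pi v,\Pi v-\Pi u\rangle\ge0$.

Taking $u=w_{t-1}$ and $v=w_\star$ gives
$$g_t^2\le\|w_{t-1}-w_\star\|^2-\|w_t-w_\star\|^2,\qquad\text{and so}\qquad\sum_tg_t^2\le D^2. \tag{1}$$
In particular, every run from $w_0$ stays within distance $D$ of $w_\star$.

Let $w_n^{(i)}$ be the result of running $\tau(1),\dots,\tau(n)$ with step $i$ omitted. After time $i$, the full run is at $w_i$ and the shortened run is at $w_{i-1}$. Both then undergo the same projections, which do not increase distances. Hence
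$$\|w_n^{(i)}-w_n\|\le g_i. \tag{2}$$

Moving the $i$-th entry of $(\tau(1),\dots,\tau(n))$ to the end preserves the law of the sequence, with or without replacement. Hence
$$\big(w_n^{(i)},\tau(i)\big)\ \text{ has the same law as }\ \big(w_{n-1},\tau(n)\big). \tag{3}$$

**Proof of Lemma 5.** Apply (1), then (3), and then (2) together with $a^2-b^2\le2D|a-b|$ for $a,b\in[0,D]$:
$$\mathbb E g_n^2\le\mathbb E\big[\|w_{n-1}-w_\star\|^2-\|w_n-w_\star\|^2\big]=\mathbb E\big[\|w_n^{(i)}-w_\star\|^2-\|w_n-w_\star\|^2\big]\le2D\,\mathbb E g_i .$$
Now average over $i\in[n]$. By Cauchy–Schwarz and (1), $\frac1n\sum_{i\le n}g_i\le D/\sqrt n$. $\blacksquare$

**Proof of Lemma 6.** Distance to a set is $1$-Lipschitz, so (2) gives
$$\tfrac12\rho_{\tau(i)}(w_k)^2\le\tfrac12\big(\rho_{\tau(i)}(w_k^{(i)})+g_i\big)^2\le\rho_{\tau(i)}(w_k^{(i)})^2+g_i^2 .$$
By (3), the first term on the right has expectation $\mathbb E g_k^2$. Averaging over $i\in[k]$ and using (1) proves the bound on $\phi_\tau$.

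For the loss, recall that $g_{k+1}=\rho_{\tau(k+1)}(w_k)$, and condition on $\tau(1),\dots,\tau(k)$. With replacement, $\tau(k+1)$ is uniform on $[T]$, which gives the first formula. Without replacement, it is uniform on the $T-k$ unseen tasks, while the seen tasks contribute $\frac kT\phi_\tau(k)$ to $\ell(w_k)$. This gives the second. $\blacksquare$

**Proof of Theorems 4 and 10.** The two lemmas give
$$\mathbb E\phi_\tau(k)\le\frac{2D^2}{\sqrt k}+\frac{D^2}k\le\frac{3D^2}{\sqrt k},\qquad \tfrac12\mathbb E g_{k+1}^2\le\frac{D^2}{\sqrt{k+1}} .$$
With replacement, $\mathbb E\,\ell(w_k)$ equals the second quantity. Without replacement, it is a convex combination of the two (just the first if $k=T$). Choosing $w_\star$ as the common point nearest to $w_0$ proves Theorem 10. Multiplying by $R^2$ and applying Reduction 1 proves Theorem 4. $\blacksquare$

## Appendix C. Proofs of the Last-Iterate Bounds (Sections 4.2 and 5)

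**Proof of Theorem 8.** Put $\alpha=\eta\beta$, $\gamma=2-\alpha$, $z_t=w_t-w_\star$ and $M_t=\eta A_{i_t}^\top A_{i_t}$. Almost surely $A_{i_t}w_\star=b_{i_t}$, so
$$z_t=(I-M_t)z_{t-1},\qquad q_t:=z_{t-1}^\top M_tz_{t-1}=2\eta f(w_{t-1};i_t).$$
Since $0\preceq M_t\preceq\alpha I$, we have $\|I-M_t\|\le1$ and $\|M_tv\|^2\le\alpha\,v^\top M_tv$ for all $v$. Expanding $\|z_t\|^2$ gives
$$\gamma q_t\le\|z_{t-1}\|^2-\|z_t\|^2,\qquad\text{and so}\qquad\gamma\sum_{t=1}^nq_t\le D^2-\|z_n\|^2. \tag{4}$$
In particular $\gamma q_n\le D^2$, which is the first bound in the minimum.

*Leaving one step out.* Omitting step $j$ changes $z_n$ to $z_n+\delta_j$, where
$$\delta_j=(I-M_n)\cdots(I-M_{j+1})M_jz_{j-1},\qquad\text{so that}\qquad\|\delta_j\|^2\le\alpha q_j. \tag{5}$$
By exchangeability, $z_n+\delta_j$ has the law of $z_{n-1}$. Expanding $\|z_n+\delta_j\|^2$ and summing over $j\in[n]$, we get
$$n\gamma\,\mathbb E q_n\le n\,\mathbb E\big[\|z_{n-1}\|^2-\|z_n\|^2\big]=\mathbb E\Big[\sum_j\|\delta_j\|^2+2\Big\langle z_n,\sum_j\delta_j\Big\rangle\Big]. \tag{6}$$
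By (4) and (5), $\sum_j\|\delta_j\|^2\le\alpha D^2/\gamma$.

*Adding the perturbations.* By (5), $\sum_j\delta_j=s_n$, where $s_0=0$ and $s_t=(I-M_t)s_{t-1}+M_tz_{t-1}$. With $u=z_{t-1}-s_{t-1}$, this recursion reads $s_t=s_{t-1}+M_tu$. Therefore
$$\|s_t\|^2-\|s_{t-1}\|^2=2(z_{t-1}-u)^\top M_tu+\|M_tu\|^2\le2z_{t-1}^\top M_tu-\gamma\,u^\top M_tu\le\frac{q_t}\gamma. \tag{7}$$
The last inequality is $(z_{t-1}-\gamma u)^\top M_t(z_{t-1}-\gamma u)\ge0$. Summing (7) and using (4),
$$2\gamma\langle z_n,s_n\rangle\le\|z_n\|^2+\gamma^2\|s_n\|^2\le\|z_n\|^2+\gamma\sum_{t=1}^nq_t\le D^2 .$$
Thus (6) yields $n\gamma\,\mathbb E q_n\le(1+\alpha)D^2/\gamma$, which is the second bound in the minimum. $\blacksquare$

**Proof of Corollary 9.** Let $\kappa=(1+\alpha)/\gamma$ and $c=\gamma^2/4=1-\alpha(1-\alpha/4)\in(0,1)$. Then $c\kappa=(2-\alpha)(1+\alpha)/4\le9/16$, so
$$\min\Big\{1,\frac\kappa{k+1}\Big\}\le\Big(\frac\kappa k\Big)^c\le\frac{e^{c\kappa}}{k^c}\le\frac e{k^c}.$$
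Apply Theorem 8 with $n=k+1$, noting that $i_{k+1}$ is independent of $w_k$. $\blacksquare$

**Proof of Theorem 7.** Following Evron et al. (2025), take $A_m=X_m^+X_m$, $b_m=A_mw_\star$ and $\eta=\beta=1$. Since $A_m$ is an orthogonal projection,
$$\nabla f(w;m)=A_m(w-w_\star)=w-\Pi_m(w),\qquad f(w;m)=\tfrac12\rho_m(w)^2 .$$
So SGD from $w_0=0$ with $i_t=\tau(t)$ is Scheme 1, and Theorem 8 gives $\mathbb E g_n^2\le2D^2/n$. By Lemma 6, $\mathbb E\phi_\tau(k)\le3D^2/k$. The same lemma bounds $\mathbb E\,\ell(w_k)$ by $D^2/(k+1)$ with replacement and by $3D^2/k$ without. Reduction 1 completes the proof. $\blacksquare$
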